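# A Cubic Law for Projection Methods for Convex Constrained Monotone Equations with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F$ be Lipschitz and strongly monotone on $\mathbb R^n$, with condition number $\kappa$ and with its zero in a compact convex set $\Omega$. Let $N$ be the least number of evaluations of $F$ with which a deterministic method that knows $\Omega$ completely finds the zero to within $\varepsilon\le\operatorname{diam}\Omega/10$. A projection method sees $\Omega$ only through its projection operator. We determine the worst-case cost of this restriction up to logarithmic factors. A deterministic projection method, with running time polynomial in $n$, $\kappa$ and the logarithm of the relative accuracy, uses $\tilde O(\min\{\kappa,N^3\})$ evaluations on every $\Omega$. The cube cannot be lowered. In dimension $n=\lceil\kappa^4\rceil$ there is a family of sets with $N=O(\kappa^{1/3}\log\kappa)$ on which every randomized method making at most $e^{\sqrt n}$ projections needs $\kappa/10$ evaluations. For randomized methods that make polynomially many projections and must withstand adaptively chosen values of $F$, the answer in every dimension is $\min\{\kappa,N^3,\sqrt{nN}\}$. The cubic law also holds for Lipschitz convex minimization.

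**Keywords:** Monotone equations; Projection method; Oracle complexity; Cutting planes

**Mathematics Subject Classification:** 90C60; 90C56; 65K15; 52A40

## 1 Introduction

We consider the problem
$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is monotone and $\Omega$ is convex. The hyperplane projection method of Solodov and Svaiter [25] was adapted to (1.1) by Wang, Wang and Xu [27]. Conjugate gradient versions were given by Xiao and Zhu [28] and by Liu and Li [15]. Abubakar, Kumam and Awwal [1] proposed one with a descent Dai–Liao direction. These methods differ in their directions and line searches, but all of them learn about $F$ from its values and about $\Omega$ from the projection $P_\Omega$.

In [1], $F$ is Lipschitz and strongly monotone on the whole space. The zero is then unique, so the constraint serves only as advance information about its position. This information can be valuable: in Table 3 of [1] the zero is the vertex of $\Omega$, and most runs end after one iteration. Without such information, the optimal number of evaluations in high dimension is of order $\kappa\log(1/\varepsilon)$, where $\kappa$ is the condition number [22, 29].

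The value of a small constraint set has recently been studied in convex minimization. Bullins, Guzmán, Martínez-Rubio and Molina [7] bounded the oracle complexity on general convex sets through the sequential fat-shattering dimension. Their bounds nearly match the lower bound of [26] on $\ell_p$ balls, but their strategy takes exponential time. Martínez-Rubio and Guzmán [17] attained these rates in polynomial time on $\ell_p$ balls; see also [16]. This suggests asking for a single efficient projection method that exploits every constraint set as well as a method designed for that set.

We show that no such method exists, and we find how close one can come. Let $N$ be the optimal number of evaluations for deterministic methods that know $\Omega$. Assume that $\Omega$ is compact and that $10\varepsilon\le\operatorname{diam}\Omega\le D$. Below, "polynomial" means polynomial in $n$, $\kappa$ and $\log(D/\varepsilon)$.

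- A deterministic polynomial-time projection method uses $O(\min\{\kappa,N^3\log^5\kappa\}\log(D/\varepsilon))$ evaluations (Theorem 4.8).
- In high dimension this is optimal up to logarithms, even for randomized methods with subexponentially many projections (Theorem 5.2). On some families of sets, about $\kappa^{1/3}$ evaluations suffice, yet no direction rule or line search gets below order $\kappa$.
- For randomized methods that make polynomially many projections and withstand adaptive answers, the worst case in dimension $n$ is $\min\{\kappa,N^3,\sqrt{nN}\}$ up to logarithms.
- The cubic upper and lower bounds hold for Lipschitz convex minimization as well (Theorem 5.4).

Several ingredients are borrowed. Our inner iteration is a space dilation step [24], analysed as the online Newton step is in [13]. The subspace grows as in greedy reduced basis methods [8], and the output is formed from an accuracy certificate [20]. The centroid of a parallel body was used in [6]. Resisting oracles and random chains go back to [21, 19]; see also [5]. It is known that convex body oracles can miss long directions [4], and the convex hull of an orthogonal path was studied in [10]. Garber [11] proves lower bounds with a hidden feasible set for weak proximal oracles. Here the projections are exact and almost unlimited in number, and the bound concerns evaluations of $F$.

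Section 2 fixes the model. Section 3 describes the algorithm and Section 4 analyses it. Section 5 contains the lower bounds and the application.

## 2 Preliminaries

We write $B(c,R)$ for a closed Euclidean ball, $B=B(0,1)$, and $\omega_j$ for the volume of the unit ball of $\mathbb R^j$. The letter $C$ and the symbol $O(\cdot)$ hide absolute constants.

**Assumption A**

(i) $\Omega\subset\mathbb R^n$ is compact and convex and contains a zero $x^*$ of $F$.

(ii) $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

(iii) $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y\in\mathbb R^n$, and $\kappa=L/\mu\ge8$.

We call such an $F$ *admissible*. The condition $\kappa\ge8$ can always be met by increasing $L$. Let $N(\Omega,\kappa,\varepsilon)$ be the least number of evaluations with which a deterministic method designed for $\Omega$ finds a point within $\varepsilon$ of $x^*$ for every admissible $F$.

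A *projection method* is given $n,\mu,L,\varepsilon$ and a bound $D\ge\operatorname{diam}\Omega$. It may evaluate $F$ and $P_\Omega$ anywhere and perform any other computation. Running times count real arithmetic operations and oracle calls.

A randomized method must meet its accuracy and cost bounds with probability at least $2/3$ for each $\Omega$ and $F$. It is *robust* if this remains true when the answers are adaptive. That is, for each $\Omega$ and each rule that chooses answers from the points evaluated so far, with probability at least $2/3$ the bounds hold for every admissible map that agrees with the answers. Correct deterministic methods are robust.

Put $q=1-2/\kappa$. If $S:\mathbb R^n\to\mathbb R^n$ is $q$-Lipschitz, then
$$F=\tfrac L2(I-S) \tag{2.1}$$
satisfies (ii) and (iii), and its zero is the fixed point of $S$. By Kirszbraun's theorem [14], a $q$-Lipschitz map on a subset of $\mathbb R^n$ extends to a $q$-Lipschitz map on $\mathbb R^n$.

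If $e$ is uniform on the unit sphere of a $k$-dimensional subspace and $u$ is fixed, then [2]
$$\mathbb P\big(\langle u,e\rangle>t\|u\|\big)\le e^{-kt^2/2}\qquad(t\ge0). \tag{2.2}$$

For a compact convex set $K$, let $V_j(K)$ be its intrinsic volumes and put $W(K)=\sum_{j\ge0}V_j(K)$.

**Proposition 2.1** ([23, 18]).

(a) $\operatorname{vol}(K+\tau B)=\sum_jV_j(K)\,\omega_{n-j}\tau^{n-j}$.

(b) $V_j(K)$ equals $\binom nj\frac{\omega_n}{\omega_j\omega_{n-j}}$ times the mean volume of the $j$-dimensional orthogonal projections of $K$.

(c) $(j!\,V_j(K))^{1/j}$ is nonincreasing for $j\ge1$. In particular $W(K)\le e^{V_1(K)}$.

(d) $V_1(K)=\sqrt{2\pi}\,\mathbb E\max_{x\in K}\langle G,x\rangle$, where $G$ is a standard Gaussian vector.

(e) $W$ is monotone and multiplicative over orthogonal products, and $W([0,s])=1+s$.

Since $\omega_{j-1}\le\sqrt j\,\omega_j$, part (a) gives
$$\frac{\operatorname{vol}(K+\tau B)}{\operatorname{vol}(\tau B)}\le W(\sqrt n\,K/\tau). \tag{2.3}$$

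Call $x$ *balanced* for a convex body if each half-space with $x$ on its boundary contains at most $3/4$ of the volume.

**Proposition 2.2** ([12, 9, 3]). *The centroid is balanced. Let $Z_0$ be a convex body given by a weak separation oracle, with $B(c,\tau)\subset Z_0\subset B(c,R)$. Let $Z_{j+1}$ be the intersection of $Z_j$ with an adaptively chosen half-space having $x_j$ on its boundary. By averaging nearly uniform samples, one can compute $x_0,\dots,x_{k-1}$ so that, with probability at least $1-\eta$, each $x_j$ is balanced for $Z_j$. The time is polynomial in $n,k,\log(R/\tau)$ and $1/\eta$.*

The following quantity links our algorithm to the optimal one. Let $v(K,\delta)$ be the largest $m$ such that some $m$-dimensional orthogonal projection of $K$ has volume at least $\delta^m$. It is $0$ if there is no such $m\ge1$.

## 3 Proposed Algorithm

The algorithm works in stages. A stage starts from $c\in\Omega$ with $\|c-x^*\|\le R$ and aims at accuracy $\rho$. Put $\gamma=\rho/\sqrt{2\kappa}$.

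To *cut at* $x$, we compute
$$z=x-F(x)/L,\qquad h(y)=\frac{\mu\rho^2-\langle F(z),z-y\rangle}{\|F(z)\|}. \tag{3.1}$$
This takes two evaluations. If $F(z)=0$ we stop. The affine function $h$ is called a *cut*, and its gradient $g$ is a unit vector. A *survivor* is a point $y$ with $h(y)\le\gamma$ for all cuts made so far. A *certificate* is a nonempty list of cuts $h_j$, possibly with repetitions, such that $\sum_jh_j(x^*)\ge0$.

The first procedure uses projections but no evaluations.

**Procedure T.** Start from $y_0=c$. If $y_j$ is a survivor, return it. Otherwise choose a cut $h_j$ with $h_j(y_j)>\gamma$ and set
$$y_{j+1}=P_\Omega(y_j-\gamma g_j).$$
If $j+1\ge R^2/\gamma^2$ or $\|y_{j+1}-c\|>2R$, return the list $h_0,\dots,h_j$.

The *plain iteration* is Procedure T with a fresh cut made at each $y_j$. It is a hyperplane projection method with a fixed step.

The second procedure uses evaluations but no projections. Its inputs are a subspace $E$ of dimension $m$ and a radius $r\ge2\gamma$.

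**Procedure S.** Put
$$\Lambda=8\big(r/\gamma+m\log(1+4R^2/\gamma^2)\big),\qquad x_0=c,\qquad H_0=4R^2P_E+r^2P_{E^\perp}.$$
For $0\le k<2\Lambda^2$, cut at $x_k$, put $s_k=(g_k^TH_kg_k)^{1/2}$, and set
$$x_{k+1}=x_k-\frac{2H_kg_k}{(\Lambda+1)s_k},\qquad H_{k+1}=H_k-\frac{H_kg_kg_k^TH_k}{(\Lambda+1)s_k^2}.$$

**Algorithm 3.1. Growing subspace projection method**

**Step 0.** Set $c=P_\Omega(0)$ and $\rho=2^j\varepsilon$, where $j\ge0$ is the least integer with $2\rho\ge D$.

**Step 1.** Set $R=2\rho$, $\delta=320\rho/\sqrt\kappa$ and $E=\{0\}$. Discard all cuts.

**Step 2.** Set $r=(\dim E+1)\delta$. If Procedure S would bring the number of cuts in this stage above $\kappa$, run the plain iteration and go to Step 4. Otherwise run Procedure S.

**Step 3.** Run Procedure T. If it returns a survivor $y$, add $y-c$ to $E$ and go to Step 2.

**Step 4.** Let $\bar z$ be the average of the points $z_j$ belonging to the returned list, with weights proportional to $1/\|F(z_j)\|$. Set $c=P_\Omega(\bar z)$. If $\rho=\varepsilon$, output $c$. Otherwise halve $\rho$ and go to Step 1.

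## 4 Global convergence and complexity analysis

**Lemma 4.1.** *A cut at $x$ satisfies $h(x)\ge2\gamma$. The average $\bar z$ formed from a certificate satisfies $\|\bar z-x^*\|\le\rho$.*

*Proof.* By (ii), $\|F(z)-F(x)\|\le\|F(x)\|$. Squaring gives $\langle F(z),F(x)\rangle\ge\|F(z)\|^2/2$. Hence
$$h(x)\ge\frac{\mu\rho^2}{\|F(z)\|}+\frac{\|F(z)\|}{2L}\ge2\gamma .$$
By (iii), $h_j(x^*)\le\mu(\rho^2-\|z_j-x^*\|^2)/\|F(z_j)\|$. Sum over the list and use the convexity of the squared norm. □

In particular, every survivor $y$ satisfies
$$\langle g,x-y\rangle\ge\gamma \tag{4.1}$$
for each cut, where $x$ is the point at which the cut was made.

**Lemma 4.2.** *Procedure T returns either a survivor in $\Omega\cap B(c,2R)$ or a certificate. The plain iteration returns a certificate after at most $\lceil R^2/\gamma^2\rceil$ cuts.*

*Proof.* Since $P_\Omega$ is nonexpansive and $h_j(y_j)>\gamma$,
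$$\|y_{j+1}-x^*\|^2\le\|y_j-x^*\|^2-\gamma^2+2\gamma h_j(x^*).$$
Therefore
$$2\gamma\sum_{i\le j}h_i(x^*)\ge\|y_{j+1}-x^*\|^2-R^2+(j+1)\gamma^2 .$$
Either stopping condition makes the right side nonnegative. In the plain iteration no $y_j$ is a survivor, by Lemma 4.1. □

**Lemma 4.3.** *After Procedure S, no survivor $y\in B(c,2R)$ satisfies $\operatorname{dist}(y-c,E)\le r$.*

*Proof.* Scale so that $\gamma=1$, and note that $\Lambda\ge16$. Put $w_k=g_k/(\sqrt\Lambda\,s_k)$. Then
$$w_k^TH_kw_k=\frac1\Lambda,\qquad H_{k+1}^{-1}=H_k^{-1}+w_kw_k^T,\qquad x_{k+1}=x_k-\frac2{\sqrt\Lambda}H_{k+1}w_k .$$
Call step $k$ *long* if $s_k>\Lambda/4$, and *short* otherwise. A long step has $\|w_k\|^2\le16/\Lambda^3$.

We first count the long steps. Consider the first $\ell\le\Lambda^2$ of them and put $M=\sum H_0^{1/2}w_kw_k^TH_0^{1/2}$, the sum being over these steps. The matrix $H_0^{-1}$ plus the terms $w_iw_i^T$ of the long steps before $k$ is at most $H_k^{-1}$. So each long step multiplies $\det(I+M)$ by at least $1+1/\Lambda$. Fischer's inequality for the blocks $E$ and $E^\perp$ now gives
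$$\frac{\ell}{2\Lambda}\le\log\det(I+M)\le m\log\Big(1+\frac{64\ell R^2}{\Lambda^3}\Big)+\frac{16\ell r^2}{\Lambda^3}\le\frac\Lambda8+\frac{\ell}{4\Lambda}.$$
Thus $\ell\le\Lambda^2/2$. There are therefore at most $\Lambda^2/2$ long steps in all, and at least $3\Lambda^2/2$ short ones.

Suppose that a survivor $y$ as in the statement exists. Put
$$\Phi_k=(x_k-y)^TH_k^{-1}(x_k-y),\qquad a_k=\langle w_k,x_k-y\rangle .$$
Then $\Phi_0\le2$. By (4.1) and the Cauchy–Schwarz inequality, $1/(\sqrt\Lambda\,s_k)\le a_k\le\sqrt{\Phi_k/\Lambda}$. As long as $\Phi_k\le4$,
$$\Phi_{k+1}\le\Phi_k+a_k^2-\frac{4a_k}{\sqrt\Lambda}+\frac4{\Lambda^2}\le\Phi_k-\frac2{\Lambda s_k}+\frac4{\Lambda^2}.$$
A long step raises $\Phi$ by at most $4/\Lambda^2$, and a short step lowers it by at least $4/\Lambda^2$. By induction $\Phi_k\le4$ throughout. The final value is at most $2+2-6<0$, which is impossible. □

The next two lemmas show that a set with a large projection is hard even for a method that knows it.

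**Lemma 4.4.** *Let $K\subset B(0,R)$ be compact and convex. Let $m=v(K,8\delta)\ge1$, and suppose that $m>2J\log_2(R/\delta)$. Given vectors $u_1,\dots,u_J$ one at a time, one can respond with orthonormal vectors $g_1,\dots,g_J$ so that $g_t\perp u_1,\dots,u_t$ and some $X\in K$ satisfies $\langle g_t,X\rangle\le-\delta$ for all $t$.*

*Proof.* Let $K'$ be a projection of $K$ of dimension $m$ and volume at least $(8\delta)^m$. Its existence forces $\delta\le R$. We maintain an affine section of $K'$, of dimension $k$ say, and the number $\nu=\operatorname{vol}_k(\text{section})/(8\delta)^k$. Initially $\nu\ge1$. To *slice* along a unit vector $f$ parallel to the section is to fix the value of $\langle f,\cdot\rangle$. The slices below exist by Fubini's theorem.

On receiving $u_t$, slice along its component parallel to the section, if that component is nonzero. Do this so that $\nu$ is multiplied by at least $4\delta/R$. Next take any unit vector $f$ parallel to the section.

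- If at least half of the volume has $|\langle f,\cdot\rangle|\ge\delta$, slice at such a value so that $\nu$ is multiplied by at least $2\delta/R$. Respond with $g_t=\pm f$, choosing the sign that makes the value negative.
- Otherwise slice at a value in $(-\delta,\delta)$ so that $\nu$ at least doubles, and try a new $f$.

If the dimension reached zero before the last response, we would have made $m$ slices. All but at most $2J$ of them double $\nu$, and the others multiply it by at least $2\delta/R$. A point has $\nu=1$, so $1\ge2^m(\delta/R)^{2J}$, contrary to the hypothesis. Hence all responses can be made. Let $X$ be a point of $K$ that projects into the final section. □

**Lemma 4.5.** *Suppose that $\operatorname{diam}\Omega\ge10\varepsilon$, and let $N=N(\Omega,\kappa,\varepsilon)$. For all $c\in\Omega$ and $\rho\ge\varepsilon$,*
$$v\big(\Omega\cap B(c,4\rho),\,320\rho/\sqrt\kappa\big)\le2N\log_2\kappa .$$

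*Proof.* Translate so that $c=0$. Shrinking about $0$ by the factor $\varepsilon/\rho$ reduces the claim to the case $\rho=\varepsilon$. Clearly $N\ge1$. Suppose that the left side exceeds $(N+1)\log_2\kappa$. Put $w=20\varepsilon/\sqrt\kappa$, and choose $a\in\Omega$ with $\|a\|=5\varepsilon$.

Apply Lemma 4.4 to $\Omega\cap B(0,4\varepsilon)$ with $\delta=2w$ and $J=N+1$. Feed it $a$ first and discard the response. Then feed it the queries $x_1,\dots,x_N$ of an optimal method, which we answer as described below. We obtain orthonormal vectors $g_t\perp a,x_1,\dots,x_t$ and a point $X$. Put
$$\ell_t(x)=\langle g_t,x\rangle+w,\qquad y_-=X/2,\qquad y_+=(X+a)/2 .$$
The points $y_\pm$ lie in $\Omega\cap B(0,5\varepsilon)$, are more than $2\varepsilon$ apart, and satisfy $\ell_t(y_\pm)\le0$ for all $t$.

Define a map $x\mapsto(U(x),\zeta(x))$ as follows. Start from $(x,\zeta)$ with $\zeta=0$. For $j=1,\dots,N$ in turn, if $\ell_j(x)>\zeta$, exchange these two values, changing $x$ only along $g_j$. Each step folds $\mathbb R^{n+1}$ across a hyperplane and so is nonexpansive. Hence
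$$\|U(x)-U(x')\|^2+|\zeta(x)-\zeta(x')|^2\le\|x-x'\|^2 .$$
Moreover $U(y_\pm)=y_\pm$ and $\zeta(y_\pm)=0$.

Let $u_t$ be the projection of $x_t$ onto $B(0,5\varepsilon)$. Then $\ell_j(u_t)=w$ for all $j\ge t$. It follows that $\zeta(u_t)\ge w$ and that $U(u_t)$ depends only on $g_1,\dots,g_t$. We answer the $t$-th query by (2.1) with $S(x_t)=qU(u_t)$. These values are $q$-Lipschitz on the queries.

Let $y$ be either of $y_\pm$, and put $\eta=1/q-1\le3/\kappa$. Since $\|U(u_t)-y\|\le10\varepsilon$,
$$\|U(u_t)-y/q\|^2\le\|u_t-y\|^2-w^2+(4\eta+\eta^2)(5\varepsilon)^2\le\|x_t-y\|^2 .$$
So $S$ remains $q$-Lipschitz if we also set $S(y)=y$. Kirszbraun's theorem gives two admissible maps that agree with all the answers and have zeros $y_-$ and $y_+$. No output is within $\varepsilon$ of both, a contradiction. □

For the dependence on the dimension we need a second way of placing cuts. Put
$$\sigma=\gamma/\sqrt{2\log(4\kappa)},\qquad\tau=\sigma\sqrt n .$$
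Starting from a convex body $Z_0$, a *balanced cut* is made at a balanced point $x_j$ of $Z_j$, after which $Z_{j+1}=Z_j\cap\{y:\langle g_j,y-x_j\rangle\le0\}$.

**Lemma 4.6.** *Let $\operatorname{vol}Z_0\le e^\Theta\operatorname{vol}(\tau B)$ and $4\Theta+6\le k\le\kappa$. After $k$ balanced cuts, there is no survivor $y$ such that $Z_0$ contains at least half of the volume of $B(y,\tau)$.*

*Proof.* By (4.1), each cut removes from $B(y,\tau)$ at most a cap at distance $\gamma$ from its centre. This cap is empty or lies in a ball of radius $\sqrt{\tau^2-\gamma^2}$. Its relative volume is therefore at most $e^{-n\gamma^2/(2\tau^2)}=1/(4\kappa)$. Hence $\operatorname{vol}Z_k\ge\operatorname{vol}(\tau B)/4$. But $(3/4)^ke^\Theta\le e^{-3/2}<1/4$. □

**Lemma 4.7.** *Let $K\subset B(c,4\rho)$ be compact and convex, and suppose that $v=v(K,\delta)<\kappa$, where $\delta=320\rho/\sqrt\kappa$. Then $\log W(K/\sigma)\le C\sqrt{n(v+1)}\,\log\kappa$.*

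*Proof.* Put $m=v+1$. If $m\le n$, every $m$-dimensional projection of $K$ has volume less than $\delta^m$. We have
$$\binom nm\le\Big(\frac{en}m\Big)^m,\qquad\frac1{\omega_m}\le m^{m/2},\qquad\frac{\omega_n}{\omega_{n-m}}\le\Big(\frac{2\pi e}n\Big)^{m/2}.$$
The last bound follows from $\omega_j/\omega_{j-1}\le\sqrt{2\pi/j}$. Proposition 2.1(b) gives $(m!\,V_m(K))^{1/m}\le C\delta\sqrt{nm}$. By part (c),
$$\sum_{j\ge m}V_j(K/\sigma)\le\exp\big(C\sqrt{nm}\,\delta/\sigma\big),$$
and $\delta/\sigma=O(\sqrt{\log\kappa})$. If $m>n$, this sum is zero.

By (c) and (d), the terms with $j\le v$ sum to at most $(1+V_1(K)/\sigma)^v\le(Cn\kappa)^v$. For $v\ge1$ we have $v\log n\le2\sqrt{nv}+v\log\kappa$ and $v\le\sqrt{nv}$. This completes the proof. □

**Theorem 4.8.** *Let Assumption A hold, let $10\varepsilon\le\operatorname{diam}\Omega\le D$, and put $N=N(\Omega,\kappa,\varepsilon)$.*

(a) *Algorithm 3.1 returns a point of $\Omega$ within $\varepsilon$ of $x^*$ after*
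$$O\big(\min\{\kappa,\ N^3\log^5\kappa\}\,\log(D/\varepsilon)\big)$$
*evaluations of $F$.*

(b) *A robust randomized projection method does so after*
$$O\big(\min\{\kappa,\ N^3\log^5\kappa,\ \sqrt{nN}\log^{3/2}\kappa\}\,\log(D/\varepsilon)\big)$$
*evaluations.*

*Neither method needs to know $N$. Both run in time polynomial in $n$, $\kappa$ and $\log(D/\varepsilon)$.*

*Proof.* By Lemmas 4.1 and 4.2, each stage ends with $\|c-x^*\|\le\rho$. There are $O(\log(D/\varepsilon))$ stages. Fix one, and put $K=\Omega\cap B(c,4\rho)$ and $v=v(K,\delta)$. By Lemma 4.5, $v\le2N\log_2\kappa$.

(a) By Lemma 4.3, the $j$-th survivor $y_j$ lies at distance more than $j\delta$ from the affine hull of $c,y_1,\dots,y_{j-1}$. After $m$ survivors, $K$ contains a simplex of $m$-dimensional volume at least
$$\frac1{m!}\prod_{j=1}^mj\delta=\delta^m .$$
Hence $m\le v$, and Procedure S runs at most $v+1$ times. Each run makes $O((v+1)^2\log^2\kappa)$ cuts, so the total is $O(N^3\log^5\kappa)$. The safeguard in Step 2 is invoked only if this total exceeds $\kappa$, and it limits the stage to $O(\kappa)$ cuts. Each run of Procedure T takes $O(\kappa)$ steps, so the running time is polynomial.

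(b) For $k=1,2,4,\dots$ with $k\le\kappa$, make $k$ balanced cuts starting from $Z_0=K+\tau B$, and then run Procedure T. If no certificate appears, finish with the plain iteration.

This can be implemented with $P_\Omega$. By Lagrange duality, $P_K(y)=P_\Omega(c+t(y-c))$ for a value $t\in[0,1]$ that bisection finds to any precision. This gives a weak separation oracle for $Z_0$. By Proposition 2.2, we can arrange in polynomial time that all cuts in all stages are balanced with probability at least $2/3$, also against adaptive answers.

Suppose that $v<\kappa$. By (2.3) and Lemma 4.7, Lemma 4.6 applies with $\Theta=O(\sqrt{nN}\log^{3/2}\kappa)$. Once $k\ge4\Theta+6$, the set $K$ has no survivor and Procedure T returns a certificate. If no such $k$ is reached, the stage costs $O(\kappa)=O(\Theta+1)$ cuts. If instead $v\ge\kappa$, then $\sqrt{nv}\ge\kappa$ and the bound $O(\kappa)$ suffices.

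Finally, alternate the cuts of this routine with those of part (a), and end the stage at the first certificate. □

## 5 Lower bounds and applications

### 5.1 Sets that projections cannot explore

The hard sets are built around a path whose steps are orthogonal. A method that knows the path can search along it coarsely. Balls of slowly decreasing radius hide the unexplored part of the path from $P_\Omega$, so a projection method must discover the steps one at a time.

Let $\kappa\ge8$, $1\le d\le\min\{n,\kappa\}$ and $Q\ge\kappa$, and suppose that
$$T=\Big\lfloor\tfrac1{10}\min\big\{\kappa,\ d^3,\ \sqrt{nd/\log Q}\big\}\Big\rfloor\ge1. \tag{5.1}$$
Then $T\le n/10$. Write points of $\mathbb R^n$ as $x=(x',x^0)\in\mathbb R^{n-1}\times\mathbb R$. Fix $\theta\in\{0,1/(4T)\}$, and define $c_1=1$ and $c_{s+1}=q(c_s-\theta)$. Then $1/2\le c_s\le1$ for $s\le T$.

For orthonormal $e_1,\dots,e_T\in\mathbb R^{n-1}$ and $0\le t\le T$, put
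$$p_t=\sum_{s\le t}c_se_s,\qquad r_t=\sqrt d\,\Big(2-\frac tT\Big),\qquad\Gamma_t=\operatorname{conv}\bigcup_{s\le t}B(p_s,r_s),$$
and let
$$\Omega=\Gamma_T\times[-\sqrt\kappa/2,\ \sqrt\kappa/2]. \tag{5.2}$$
With $\varepsilon=\sqrt\kappa/20$ and $D=100\varepsilon$, we have $20\varepsilon\le\operatorname{diam}\Omega\le D$.

**Lemma 5.1.** *Every set (5.2) has $N(\Omega,\kappa,\varepsilon)=O(d\log\kappa)$.*

*Proof.* Use one stage, with $\rho=\varepsilon$ and $R=D$. Then $\gamma$ is an absolute constant and $1/\sigma=O(\sqrt{\log\kappa})$. Put
$$M=\operatorname{conv}\{p_0,\dots,p_T\}\times[-\sqrt\kappa/2,\sqrt\kappa/2],\qquad Z_0=M+\sqrt{\tau^2+4d}\,B .$$
Every $y\in\Omega$ is within $2\sqrt d$ of a point of $M$. The half of $B(y,\tau)$ facing that point lies in $Z_0$. By (2.3),
$$\frac{\operatorname{vol}Z_0}{\operatorname{vol}(\tau B)}\le\Big(1+\frac{4d}{\tau^2}\Big)^{n/2}W(M/\sigma)\le e^{2d/\sigma^2}\,W(M/\sigma).$$

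Let $b=\lceil T^{2/3}\rceil$, and let $E$ be spanned by the last coordinate axis and $p_b,p_{2b},\dots$. Then $\dim E\le1+T^{1/3}$. The set $P_EM$ lies in a cube of side $2D$. The set $P_{E^\perp}M$ is the convex hull of $T+1$ points of norm at most $\sqrt b$. Proposition 2.1(c)–(e) gives
$$\log W(M/\sigma)\le(1+T^{1/3})\log(1+2D/\sigma)+\frac{C\sqrt{b\log(T+1)}}\sigma=O(d\log\kappa).$$

So Lemma 4.6 applies with $\Theta=O(d\log\kappa)$. After $\lceil4\Theta+6\rceil$ cuts at exact centroids, $\Omega$ has no survivor and Procedure T returns a certificate. If this number exceeds $\kappa$, use the plain iteration instead. □

**Theorem 5.2.** *Let $\kappa,d,n,Q,T,\varepsilon$ and $D$ be as above, so that all sets (5.2) have $N(\Omega,\kappa,\varepsilon)=O(d\log\kappa)$.*

(a) *No robust projection method attains accuracy $\varepsilon$ on all these sets with at most $T$ evaluations and $Q$ projections.*

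(b) *If $n\ge64T^3\log(20T^2)$, the same is true of every randomized projection method, with $F$ fixed in advance.*

*Proof.* Choose the frame $(e_s)$ uniformly at random. We count a run that exceeds either budget as a failure, and we may assume that exactly $T$ evaluations are made.

*The maps.* Let $\Pi$ be the projection onto $B(0,\sqrt T)\subset\mathbb R^{n-1}$. For an orthonormal frame $(f_s)$ and a sign $\chi$, put $\varphi_s(x)=\max\{\langle f_s,\Pi x'\rangle-\theta,0\}$ and
$$S(x)=\Big(f_1+q\sum_{s<T}\varphi_s(x)f_{s+1},\ \ q\sqrt{1-1/\kappa}\;x^0+\frac{q\chi}{\sqrt\kappa}\,\varphi_T(x)\Big). \tag{5.3}$$
By the Cauchy–Schwarz inequality in the last coordinate, $S$ is $q$-Lipschitz. Its fixed point is $(\sum_sc_sf_s,\ \chi a)$, where
$$a=\frac{q(c_T-\theta)}{\sqrt\kappa\,\big(1-q\sqrt{1-1/\kappa}\big)}\in\Big[\frac{\sqrt\kappa}{16},\frac{\sqrt\kappa}2\Big].$$
Let $F$ be given by (2.1). The zeros for the two signs are more than $2\varepsilon$ apart.

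*A simulated run.* We answer the $t$-th evaluation by (5.3) with $\varphi_s$ replaced by zero for all $s\ge t$. In both parts of the proof, $f_1,\dots,f_t$ will be determined by $e_1,\dots,e_t$ and the queries so far. After $t$ evaluations, we answer projections with $\Gamma_t$ in place of $\Gamma_T$.

The simulated run does not depend on $\chi$. After $t$ evaluations it depends only on $e_1,\dots,e_t$ and the random bits of the method. Given these, each later $e_s$ is uniform on the unit sphere of a subspace of dimension at least $n/2$.

*The projections are correct.* Consider a projection query $x$ made after $t$ evaluations, and put $y=P_{\Gamma_t}(x')$ and $u=x'-y$. Suppose that
$$\langle u,e_s\rangle\le\frac{\sqrt d}T\|u\|\qquad\text{for all }s>t. \tag{5.4}$$
Then, for $s>t$,
$$\langle u,p_s\rangle+r_s\|u\|\le\langle u,p_t\rangle+r_t\|u\|\le\langle u,y\rangle .$$
So $y$ maximizes $\langle u,\cdot\rangle$ on $\Gamma_T$, which means that $y=P_{\Gamma_T}(x')$. By (2.2) and (5.1), the probability that (5.4) fails for some query is at most $QTe^{-nd/(4T^2)}\le1/20$.

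*Proof of (b).* Take $\theta=1/(4T)$ and $f_s=e_s$. The zero of $F$ lies in $\Omega$. The simulated evaluations at $x_1,\dots,x_T$ are correct if $\langle e_s,\Pi x_t'\rangle\le\theta$ for all $s\ge t$. By (2.2), this fails with probability at most $T^2e^{-n/(64T^3)}\le1/20$.

Choose $\chi$ uniformly at random. The real and simulated runs agree with probability at least $9/10$, and the simulated run succeeds with probability at most $1/2$. The real run therefore succeeds with probability at most $3/5$. The same bound holds for some fixed frame and sign.

*Proof of (a).* Take $\theta=0$. When $x_t$ is queried, let $f_t$ be the normalized projection of $e_t$ onto the orthogonal complement of
$$Y_t=\operatorname{span}\{x_1',\dots,x_t',e_1,\dots,e_{t-1}\}.$$
The $f_t$ are orthonormal, and $\varphi_s(x_t)=0$ for $s\ge t$. So the simulated evaluations agree with (5.3) for both signs.

It remains to place the zeros in $\Omega$. Given the past, $f_t-e_t$ is an odd function of $e_t$, so it has conditional mean zero. Also
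$$\mathbb E\|f_t-e_t\|^2\le2\,\mathbb E\|P_{Y_t}e_t\|^2\le4T/n .$$
Hence $\mathbb E\|\sum_sc_sf_s-p_T\|^2\le4T^2/n\le d/20$. By Markov's inequality, $\sum_sc_sf_s\in B(p_T,r_T)\subset\Gamma_T$ with probability at least $19/20$.

Thus, with probability at least $9/10$, all projections are correct and both maps are admissible and agree with the answers. The output fails for one of them. The same probability bound holds for some fixed frame $(e_s)$, so the method is not robust. □

For polynomial $Q$, Theorem 5.2(a) matches Theorem 4.8(b) up to logarithmic factors in every dimension. In high dimension, Theorem 5.2(b) matches the deterministic Algorithm 3.1. Taking $d=\kappa^{1/3}$ gives the following.

**Corollary 5.3.** *Let $\kappa\ge10$, $n=\lceil\kappa^4\rceil$ and $\varepsilon=\sqrt\kappa/20$. There is a family of compact convex sets in $\mathbb R^n$, each of diameter at most $100\varepsilon$ and with $N(\Omega,\kappa,\varepsilon)=O(\kappa^{1/3}\log\kappa)$, on which every randomized projection method making at most $e^{\sqrt n}$ projections needs at least $\kappa/10$ evaluations in the worst case.*

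On this family, at this accuracy, the plain hyperplane projection iteration is optimal among projection methods up to a constant. The lower bound covers the methods of [1, 15, 27, 28] with any parameters.

### 5.2 Application to convex minimization

Let $f$ be convex and $1$-Lipschitz on $\mathbb R^n$. A call at a point of $\Omega$ returns the value of $f$ and a subgradient. The aim is to find $x\in\Omega$ with $f(x)\le\min_\Omega f+\varepsilon$. Let $N_{\min}(\Omega,\varepsilon)$ be the optimal number of calls for deterministic methods that know $\Omega$.

**Theorem 5.4.**

(a) *Let $\Omega$ be compact and convex, and let $D\ge\max\{\operatorname{diam}\Omega,2\varepsilon\}$. A deterministic projection method, with running time polynomial in $n$ and $D/\varepsilon$, solves this problem with $O\big((N_{\min}+1)^3\log^5(D/\varepsilon)\big)$ calls.*

(b) *For all sufficiently large $T$ and all $n\ge T^4$, there is a family of compact convex sets in $\mathbb R^n$ with $N_{\min}(\Omega,1/2)=O(T^{1/3}\log T)$ on which every randomized projection method making at most $e^T$ projections needs at least $T$ calls for accuracy $1/2$ in the worst case.*

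*Proof.* (a) Put $\gamma=\varepsilon/4$, and let $x^*$ be a minimizer. To cut at $x$, compute $p=P_\Omega(x)$.

- If $\|x-p\|\ge\varepsilon/2$, take $h(y)=\langle x-p,y-p\rangle/\|x-p\|$.
- Otherwise obtain a subgradient $\xi$ at $p$ and take $h(y)=(\varepsilon+\langle\xi,y-p\rangle)/\|\xi\|$. If $\xi=0$, stop.

In both cases $h$ has unit gradient and $h(x)\ge2\gamma$, so Lemmas 4.2, 4.3 and 4.6 remain valid. Cuts of the first kind are nonpositive on $\Omega$ and are never chosen by Procedure T. A certificate therefore contains a cut of the second kind with $h(x^*)\ge0$. Its point $p$ satisfies $f(p)\le f(x^*)+\varepsilon$, so we output the best point evaluated.

Run one stage with $R=D$ and $\delta=16\varepsilon$, without the safeguard. As in Theorem 4.8(a), it makes $O((v+1)^3\log^2(D/\varepsilon))$ cuts, where $v=v(\Omega,16\varepsilon)$.

It remains to show that $v\le2J\log_2(D/\varepsilon)$, where $J=N_{\min}+1$. Suppose not, and translate so that $0\in\Omega$. Apply Lemma 4.4, with $\delta=2\varepsilon$, to the queries and output $x_1,\dots,x_J$ of an optimal method, using
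$$f(x)=\max_{t\le J}\Big(\langle g_t,x\rangle-\frac{t\varepsilon}{2J}\Big).$$
Only the first $t$ pieces can be active at $x_t$, so the answers can be given in order. We get $f(x_J)\ge-\varepsilon/2$ and $f(X)\le-2\varepsilon$, a contradiction.

(b) Take $\Omega=\Gamma_T\subset\mathbb R^n$ with $d=1$ and all $c_s=1$. The proof of Lemma 5.1, with the cuts of part (a) and with $\kappa=10T$ in the definition of $\sigma$, gives $N_{\min}=O(T^{1/3}\log T)$. For a random frame, put
$$f(x)=\max_{t\le T}\Big(-\langle e_t,x\rangle-\frac t{8T}\Big).$$
Let the method make $T-1$ calls, at $x_1,\dots,x_{T-1}$, and let it output $x_T$. Simulate the $t$-th call with the first $t$ pieces, and simulate the projections as before.

By (2.2), with probability tending to one as $T\to\infty$, condition (5.4) holds for every projection and
$$|\langle e_s,x_t\rangle|\le\frac{\|x_t\|}{50T^{3/2}}\qquad\text{for all }s\ge t .$$
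Points of $\Omega$ have norm at most $3\sqrt T$, so these inner products are smaller than $1/(16T)$. The real and simulated runs then agree, and $f(x_T)\ge-1/4$. Since $f(p_T)\le-1$, the method fails. □

## 6 Conclusions

A convex constraint can make a strongly monotone equation much cheaper to solve, but a method that sees the constraint only through projections cannot always obtain the full saving. Up to logarithms, if $N$ evaluations suffice with complete knowledge of the set, then $\min\{\kappa,N^3\}$ suffice with projections, and in high dimension this many may be necessary. For robust methods the dimension enters only through the further bound $\sqrt{nN}$. For convex minimization, the efficient near-optimal methods known for $\ell_p$ balls have no counterpart for general sets given by a projection oracle.

These are worst-case results. The constants in Algorithm 3.1 are large, and we make no claim about its numerical performance. In intermediate dimensions we have not determined the answer for deterministic methods, or for randomized methods that are not required to be robust.
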